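# Prediction-Free Energy Management for Microgrid with Hybrid Hydrogen-Battery Energy Storage: Zero Regret and the Exact Battery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much storage capacity an operator without predictions needs in order to do everything that an operator with perfect foresight can do. The first result covers every linear dispatch model with fixed efficiencies and prices, any number of stores, and arbitrary inputs. After a finite, explicit enlargement of the energy capacities, a memoryless policy is always feasible and never costs more than the perfect-foresight optimum of the original system. The enlargement does not depend on the horizon. On a single bus with widely separated store sizes, the enlargement factor of every store is asymptotically optimal.

For the reliability of hybrid hydrogen-battery energy storage, the answer is exact. Let $N$ be the number of distinct ratios between a hydrogen efficiency slope and a battery efficiency slope. A battery $N+1$ times larger, together with a hydrogen margin independent of the tank size, serves every load sequence that perfect foresight can serve. With any smaller battery and a sufficiently large benchmark tank, every policy loses load at a linear rate, even if its own tank is unlimited. For generic constant efficiencies the threshold is five. For smooth efficiency curves no finite battery suffices, and a battery $\alpha$ times larger leaves a hydrogen deficit of order $\alpha^{-2}$ per period.

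## Highlights

- Non-positive regret and no constraint violation, without forecasts, historical data or stochastic assumptions
- An exact battery threshold for the reliability of hybrid hydrogen-battery storage
- Asymptotically exact capacity factors for any number of stores
- A tight inverse-square law for smooth power-dependent efficiency

## 1. Introduction

### 1.1. Background and motivation

An islanded microgrid with hybrid hydrogen-battery energy storage (H-BES) must continually decide where to hold its energy. A full battery cannot absorb the next surplus, and an empty one cannot cover the next peak. Moving energy between the stores prepares for one of these events, but wastes energy if the other occurs. An operator with perfect foresight makes only the transfers that will be needed.

Qi, Huang, Fan and Xu [1] seek to approach this operator without predictions. They model hydrogen conversion by a piecewise linear curve, learn a state-of-charge (SoC) reference from historical years, and track it by online convex optimization (OCO). They report a 27% cost gap on their Belgian data, and study numerically how much additional renewable capacity restores reliability. This raises a basic question: can a fixed amount of additional storage close the gap completely, and if so, how much is needed?

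### 1.2. Literature review

The dynamic regret bound in [1] is $O(\sqrt{T(1+P_x)})$, where $P_x$ is the path length of the optimal decisions. This is linear in $T$ when the optimal dispatch has a daily cycle. The refinement in [2] retains the dependence on $P_x$. Recent tight regret bounds for storage either compare with a fixed policy class [3] or assume stochastic prices [4]. Worst-case competitive ratios are known for a single store [5].

For heterogeneous fleets, optimal non-anticipative policies exist when the stores only discharge [6]. With recharging, optimality is known under additional conditions, and unequal efficiencies are a recognized difficulty [7,8].

Giving the online operator more resources than the benchmark goes back to Sleator and Tarjan [9]. Li et al. study the resulting price of causality in resource procurement [10]. Lyapunov methods price energy by the current SoC, and obtain a loss per period that decreases with the storage size [11,12]. An inverse-square tradeoff between energy and delay is known for stochastic communication channels [13].

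The closest exact result is due to Awerbuch, Berenbrink, Brinkmann and Scheideler [14]. They show that local balancing keeps buffers bounded in an adversarial single-receiver network, even at full saturation. Their flows have no conversion losses or costs. We use the idea of level-dependent prices from this literature.

### 1.3. Research gap

Table 1 summarizes these results. Three questions remain.

(1) With conversion losses, each wrong transfer destroys energy. To our knowledge, it is open whether finite storage can keep these losses from accumulating.

(2) The battery size that replaces foresight in H-BES is unknown, including whether it must grow with the seasonal tank.

(3) The effect of power-dependent efficiency on the value of foresight has not been quantified.

**Table 1.** Guarantees for online storage and buffer control.

| Reference | System | Benchmark | Guarantee |
|---|---|---|---|
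| [1,2] | H-BES | Perfect foresight | Regret depends on path length |
| [3] | One store | Fixed policy class | $O(\sqrt T)$ regret |
| [5] | One store | Perfect foresight | Competitive ratio |
| [6] | Discharging fleet | Perfect foresight | Optimal |
| [14] | Lossless network | Any feasible routing | Bounded buffers |
| This paper | Lossy stores with enlarged capacities | Perfect foresight | Regret $\le 0$, with matching capacity lower bounds |

### 1.4. Contributions

**(1) Zero regret.** We construct a concave value function from the efficiencies, prices and capacities alone. Single-period dispatch with this function matches perfect foresight on every input (Theorem 1).

**(2) Exact threshold.** For the reliability of H-BES, the battery factor $N+1$ is necessary and sufficient, for all positive power ratings (Theorem 2).

**(3) Further tight bounds.** The capacity factors of Theorem 1 are asymptotically optimal for all stores on a single bus (Theorem 3). For smooth efficiency curves we find the optimal rate at which a larger battery reduces the loss (Theorem 4).

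### 1.5. Paper organization

Sections 2 and 3 give the model. Section 4 presents the policy and the theorems. Section 5 evaluates them on the test system of [1], and Section 6 concludes. The proofs are in the appendices.

## 2. Hybrid hydrogen-battery storage model

Periods have unit length. A store that draws power $p$ from the bus gains at most $g(p)$ units of energy, where negative $p$ means discharge. For the battery,
$$
g^{B}(p)=\min\{\eta^{c}p,\ p/\eta^{d}\},\qquad |p|\le P^{B},
$$
with $\eta^c,\eta^d\in(0,1]$. The hydrogen curve $g^H$ is concave on $[-P^d,P^c]$, has positive bounded slopes, and satisfies $g^H(0)=0$. All ratings are positive. Concavity corresponds to the convex hull model of [2].

Except in Theorem 4, $g^H$ is piecewise linear with slopes $s_1,\dots,s_n$.

Cut each curve at its breakpoints and at zero. Each *segment* $j$ has a power variable $v_j$ between zero and its signed width, and adds $v_j$ times its slope to the store. Stored energy may be spilled, so this description is equivalent to the one by curves.

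We omit self-discharge, ramping limits and the minimum electrolyzer load.

## 3. Long-term energy management of microgrid

### 3.1. Microgrid structure

The bus also carries *conventional segments*, each with a fixed nonnegative price:

- a dump load, with $v_j\ge0$ and price zero;
- a diesel generator, with $v_j\le0$ and price $c^D$;
- load shedding, with $v_j\le0$ and price $c^L$.

Diesel is limited by its rating and shedding by the load. A conventional segment costs $-v_j$ times its price. Power balance reads $\sum_jv_j=r_t$, where $r_t$ is renewable generation minus load.

### 3.2. Problem formulation

We work with a more general model. There are $k$ stores with capacities $E=(E_1,\dots,E_k)>0$. The perfect-foresight problem is
$$
\min\ \sum_{t=1}^T c\cdot v^*_t
\quad\text{s.t.}\quad
Av^*_t\le\xi_t,\qquad 0\le x_t\le\min\{E,\ x_{t-1}+Sv^*_t\}.
\tag{1}
$$
Vector inequalities and minima are coordinatewise. The matrices $A,S$ and the vector $c$ are fixed, and the sets $\mathcal P(\xi)=\{v:Av\le\xi\}$ are bounded. The inputs $\xi_t$ are arbitrary. This covers the microgrid above, as well as outages, hydrogen demand, linear wear costs and DC networks.

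Any feasible solution of (1) is a *benchmark schedule*.

A *prediction-free policy* chooses $v_t\in\mathcal P(\xi_t)$ after observing $\xi_1,\dots,\xi_t$, which is the 1-lookahead pattern in the terminology of [1]. It may use randomness and any historical data. Its SoC $y_t$ obeys the constraints of (1) with capacities $C$ in place of $E$. Its power ratings, efficiencies and inputs are those of the benchmark. Its *regret* is its cost minus the optimal value of (1).

In the *reliability problem* for H-BES, the available diesel power is included in $r_t$ and its cost is ignored. A sequence $(r_t)$ is *serviceable* if some benchmark schedule sheds no load. The goal is to shed no load on any serviceable sequence.

## 4. Prediction-free coordinated optimization framework

### 4.1. Motivations

Suppose that stored energy is valued at prices $\pi\in\mathbb R^k_+$. The best single-period dispatch depends only on the signs of finitely many affine functions of $\pi$.

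The prices that would certify good performance depend on $y_t-x_t$, and the benchmark SoC $x_t$ is unknown. We therefore design the prices so that all possible values of $x_t$ produce compatible signs. One dispatch is then optimal against every benchmark schedule at once.

### 4.2. Offline-stage construction

**(1) Exchanges.** Fix a finite set $\mathcal D$ with the following property. For all $\xi$ and all $v,v'\in\mathcal P(\xi)$, the vector $v'-v$ is a nonnegative combination of members of $\mathcal D$ that are feasible directions at $v$. Such a set exists: collect generators of the cones $\{d:A_Id\le0\}$ over all row subsets $I$. Put
$$
\ell_d(\pi)=\pi\cdot Sd-c\cdot d,\qquad \mathcal L_1=\{\ell_d:d\in\mathcal D\}.
$$

On a single bus, we take $\mathcal D$ to be the transfers of one unit of power between two segments. Then $\ell_d$ is a difference of two *bids*. A segment of store $i$ bids $\pi_i$ times its slope, and a conventional segment bids its price.

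**(2) Thresholds.** We eliminate the prices one at a time, as in Fourier–Motzkin elimination. Any order is valid, and the intended order is from the smallest store to the largest.

Suppose that $\mathcal L_i$ consists of affine functions of $\pi_i,\dots,\pi_k$. Each member involving $\pi_i$ is a nonzero multiple of $\pi_i-\theta(\pi)$, where $\theta$ is affine in $\pi_{i+1},\dots,\pi_k$. Let $\Theta_i$ be the set of those $\theta$ that are positive somewhere on $\mathbb R^k_+$, and let $N_i=|\Theta_i|$. Define
$$
\mathcal L_{i+1}=\{\ell\in\mathcal L_i:\ell\text{ does not involve }\pi_i\}\ \cup\ \{\theta-\theta':\theta,\theta'\in\Theta_i\cup\{0\}\}.
\tag{2}
$$

**(3) Capacities.** Write $\theta_i$ for the coefficient of $\pi_i$ in $\theta$. Define recursively
$$
K_i=\sum_{j<i}w_j\sum_{\theta\in\Theta_j}|\theta_i|,\qquad w_i=E_i+K_i,\qquad C_i=(N_i+1)\,w_i.
\tag{3}
$$
Let $K_i^+$ be the same sum as $K_i$, with $\max\{\theta_i,0\}$ in place of $|\theta_i|$.

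**(4) Value function.** Put
$$
\Psi(\pi)=\sum_{i}w_i\sum_{\theta\in\Theta_i}\big(\theta(\pi)-\pi_i\big)^+-\sum_iK_i^+\pi_i,
\qquad
\Lambda(z,\pi)=\pi\cdot z+\Psi(\pi).
$$
Choose price caps $M_k,\dots,M_1$, in this order, large enough that:

- $\theta(\pi)<M_i$ for all $\theta\in\Theta_i$ and $0\le\pi\le M$;
- $M$ strictly exceeds, in each coordinate, every vertex of the arrangement formed by the hyperplanes $\ell=0$ $(\ell\in\mathcal L_1)$, $\pi_i=\theta$ $(\theta\in\Theta_i)$ and $\pi_i=0$.

Define
$$
W^M(z)=\min_{0\le\pi\le M}\Lambda(z,\pi),
\qquad
V(y)=\frac1{E_1\cdots E_k}\int_{[0,E]}W^M(y-x)\,dx.
\tag{4}
$$
The function $W^M$ is concave and Lipschitz. Hence $V$ is concave and continuously differentiable.

### 4.3. Online-stage optimization

> **Algorithm 1.** Start with the added capacity full, so that $y_0=x_0+C-E$. In each period $t$:
>
> 1. Observe $\xi_t$.
> 2. Choose $v_t\in\mathcal P(\xi_t)$ to maximize $V(y_{t-1}+Sv)-c\cdot v$.
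> 3. Set $y_t=\min\{C,\ y_{t-1}+Sv_t\}$.

For the reliability problem there is a closed form. Let $\rho_1<\dots<\rho_N$ be the distinct members of
$$
\{s_j/\eta^c,\ s_j\eta^d:\ 1\le j\le n\}.
\tag{5}
$$
Put $\rho_0=0$, fix any $\rho_{N+1}>\rho_N$, and let $R=E^B\sum_{j=1}^N\rho_j$. Let $\lambda(\cdot)$ interpolate linearly between the values
$$
\lambda(jE^B)=\rho_{N+1-j},\qquad j=0,\dots,N+1,
$$
and be constant outside this range.

> **Algorithm 2.** Use a battery of capacity $(N+1)E^B$ and a tank of capacity $E^H+R$. Start with $y^B_0=x^B_0+NE^B$ and $y_0^H=x_0^H$.
>
> In each period, choose powers within the ratings, with $p^B+p^H\le r_t$, to maximize
> $$g^H(p^H)+\int_0^{\,y^B_{t-1}+g^B(p^B)}\lambda(u)\,du.$$
> Update both stores and spill any overflow.

Neither algorithm imposes the lower SoC bounds. The theorems show that they hold.

### 4.4. Performance

**Theorem 1 (zero regret).** *For every horizon $T$, every input sequence and every benchmark schedule $(v^*,x)$, Algorithm 1 satisfies*
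$$
x_t\le y_t\le C\quad(0\le t\le T),
\qquad
\sum_{t=1}^Tc\cdot v_t\le\sum_{t=1}^Tc\cdot v^*_t .
$$

In particular, the policy meets every terminal SoC target that the benchmark can meet. The proof is in Appendix A.

In all lower bounds below, the benchmark starts half full and the policy may start with any stock.

**Theorem 2 (exact battery threshold).** *Consider the reliability problem for H-BES.*

*(a) For every $E^H$, Algorithm 2 is feasible and sheds no load on any serviceable sequence.*

*(b) Let $C^B<(N+1)E^B$. There is $b>0$ such that the following holds for all sufficiently large $E^H$. For every prediction-free policy with battery capacity $C^B$ and an unlimited tank, and every $T$, some serviceable sequence of length $T$ causes expected load loss at least $bT-O(1)$.*

The proof is in Appendix B. Part (b) keeps all ratings fixed and varies only $r_t$, within a bounded range.

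**Theorem 3 (all capacity factors are needed).** *Fix the slopes and prices of a single-bus microgrid with $k$ stores. Let $r_t$ and the bounds of all segments be arbitrary in each period. For every $i$, $\varepsilon\in(0,1)$ and $\alpha>0$, there is $\Gamma$ with the following property. If*
$$
E_{j+1}\ge\Gamma E_j\ \ (j<k),\qquad C_j\le\alpha E_j\ \ (j<i),\qquad C_i\le(N_i+1-\varepsilon)E_i,
$$
*then every prediction-free policy that is feasible whenever (1) is feasible has worst-case expected regret $\Omega(T)$.*

Arbitrary bounds represent outages together with external deliveries to the stores and withdrawals from them. Theorem 1 allows these inputs, and in this regime it uses $C_i=(N_i+1+O(1/\Gamma))E_i$. It therefore attains the limiting factor for all stores simultaneously. The proof of Theorem 3 is in Appendix C.

**Theorem 4 (smooth efficiency curves).** *Consider the reliability problem with a general concave $g^H$. Give the policy a battery of capacity $\alpha E^B$, and $\delta$ units of free hydrogen per period.*

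*(a) Let $\alpha=4n+1$ for an integer $n\ge1$, and let*
$$\delta=\frac{4(P^c+P^d)(s_{\max}-s_{\min})}{(\alpha-1)^2},$$
*where $s_{\min}$ and $s_{\max}$ are the extreme slopes of $g^H$. Then a prediction-free policy with tank capacity $E^H+O(\alpha E^B)$ serves every serviceable sequence.*

*(b) Suppose that $(g^H)'$ is Lipschitz and strictly decreasing on some interval. There is $b>0$, independent of $\alpha\ge1$, such that the following holds. If $\delta\le b/\alpha^2$ and $E^H$ is sufficiently large, then every prediction-free policy has worst-case expected load loss $\Omega(T)$ on serviceable sequences, even with an unlimited tank.*

The proof is in Appendix D.

**Remark 1 (Historical data).** The lower bounds use random inputs whose law may be known to the policy. They therefore apply to reference tracking with any amount of historical data, and to stochastic dynamic programming.

**Remark 2 (Initial energy).** The added capacity is filled once, whereas the guarantees hold for every horizon. By Theorem 2(b), no initial stock can compensate for a battery below the threshold.

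## 5. Case study

We evaluate the formulas on the test system of [1]. It has $E^B=100$ kWh, $\eta^c=\eta^d=0.9$ and $E^H=20$ MWh. We use its constant-efficiency variant, with hydrogen charging efficiency 53% and discharging efficiency 45%, and ignore wear costs. No simulation is involved.

**(1) Reliability.** The ratios (5) are $0.477$, $0.589$, $2.000$ and $2.469$. Thus $N=4$, the battery threshold is 500 kWh, and $R\approx554$ kWh, which is 2.8% of the tank. Table 2 describes Algorithm 2. The battery-first rule discussed in [1] applies only in the middle band.

**Table 2.** Algorithm 2 for the test system.

| Battery SoC (kWh) | Surplus goes first to | Deficit is served first by | Transfer between stores |
|---|---|---|---|
| 400–500 | Electrolyzer | Battery | Battery to hydrogen |
| 300–400 | Electrolyzer | Battery | None |
| 200–300 | Battery | Battery | None |
| 100–200 | Battery | Fuel cell | None |
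| 0–100 | Battery | Fuel cell | Hydrogen to battery |

**(2) Cost.** Take $c^D=0.3$ and $c^L=5$ dollars per kWh. The battery gains four constant thresholds, so $N_1=8$. The hydrogen thresholds are the numbers $c^D/s_j$ and $c^L/s_j$, multiplied by $1$, $0.81$ or $1/0.81$, so $N_2=12$. The capacity factors are therefore 9 and 13.

Matching the reliability of perfect foresight requires margins on the scale of the battery. Matching its cost on all inputs of Theorem 3 requires a multiple of the seasonal tank.

## 6. Conclusion

In a linear dispatch model, a finite amount of storage replaces perfect foresight exactly. The amount is determined by the number of distinct rates at which stored energy can be exchanged. For the reliability of H-BES, each such rate costs exactly one additional battery. A smooth efficiency curve has a continuum of rates, and the threshold becomes an inverse-square tradeoff.

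The results require convex conversion models and observation of the current input. The corresponding thresholds with self-discharge, commitment decisions or 0-lookahead dispatch remain open.

## Appendix A. Proof of Theorem 1

Let $W(z)=\inf_{\pi\ge0}\Lambda(z,\pi)$, which may be $-\infty$. Every subgradient of $\Lambda(z,\cdot)$ at $\pi$ has components
$$
z_i-w_i\sum_{\theta\in\Theta_i}\beta_\theta-k_i,\qquad 0\le k_i\le K_i.
\tag{6}
$$
Here $\beta_\theta=1$ if $\pi_i<\theta(\pi)$, $\beta_\theta=0$ if $\pi_i>\theta(\pi)$, and $\beta_\theta\in[0,1]$ otherwise. The last term is $k_i=K_i^+-\sum_{j<i}w_j\sum_{\theta\in\Theta_j}\beta_\theta\theta_i$.

Since $N_iw_i+K_i=C_i-E_i$, every slope of $\Lambda$ in $\pi_i$ lies between $z_i-(C_i-E_i)$ and $z_i$. This has three consequences.

- **(W1)** If $W(z)>-\infty$, then $z\ge0$.
- **(W2)** On $\{z_i\ge C_i-E_i\}$, the infimum may be restricted to $\pi_i=0$, so $W$ does not depend on $z_i$.
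- **(W3)** $W(z)\le\Psi(0)$, with equality at $z=C-E$.

**Lemma 1.** *Suppose that $|z_i-z_i'|<E_i$ for all $i$. Let $\pi$ and $\pi'$ minimize $\Lambda(z,\cdot)$ and $\Lambda(z',\cdot)$ on $[0,M]$. Then $\ell(\pi)\ell(\pi')\ge0$ for every $\ell\in\mathcal L_1$.*

*Proof.* We prove the statement for $\mathcal L_i$ by downward induction on $i$. The members of $\mathcal L_{k+1}$ are constant.

Suppose that it holds for $\mathcal L_{i+1}$ and fails for some $\ell\in\mathcal L_i$. By (2), $\ell$ involves $\pi_i$, so it is a multiple of some $\pi_i-\theta$. Exchanging the two points if necessary,
$$
\pi_i<\theta(\pi),\qquad \pi_i'>\theta(\pi').
$$
Then $\theta(\pi)>0$, so $\theta\in\Theta_i$ and $\pi_i<M_i$. Since $\theta\in\mathcal L_{i+1}$, induction gives $\theta(\pi')\ge0$, and hence $\pi'_i>0$.

The optimality conditions provide subgradients (6), with coefficients $\beta$ and $\beta'$, whose $i$-th components are nonnegative at $\pi$ and nonpositive at $\pi'$. Thus
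$$
z_i-z_i'\ge w_i\sum_{\tilde\theta\in\Theta_i}(\beta_{\tilde\theta}-\beta'_{\tilde\theta})-K_i .
$$

The term with $\tilde\theta=\theta$ equals one. Every other term is nonnegative. Indeed, if $\beta_{\tilde\theta}<1$, then $\tilde\theta(\pi)\le\pi_i<\theta(\pi)$. Applying the induction hypothesis to $\theta-\tilde\theta$ gives $\tilde\theta(\pi')\le\theta(\pi')<\pi_i'$, so $\beta'_{\tilde\theta}=0$.

Hence $z_i-z_i'\ge w_i-K_i=E_i$, a contradiction. ∎

**Lemma 2.** *Fix a benchmark schedule and let $z_t=y_t-x_t$. If $W(z_{t-1})$ is finite, then*
$$
W(z_t)-W(z_{t-1})\ge c\cdot v_t-c\cdot v_t^* .
\tag{7}
$$

*Proof.* Put $y^\circ=y_{t-1}+Sv_t$. Let $\mathcal D_t$ consist of the members of $\mathcal D$ that are feasible directions at $v_t$.

*Step 1: the dispatch is optimal at a price associated with $x_t$.* For almost every $x$, the function $W^M$ is differentiable at $y^\circ-x$. Its gradient $\pi(x)$ is then the minimizer in (4), and $\nabla V(y^\circ)$ is the average of $\pi(x)$ over $[0,E]$.

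Let $d\in\mathcal D_t$. Optimality of $v_t$ gives $\ell_d(\nabla V(y^\circ))\le0$, so the average of $\ell_d(\pi(x))$ is nonpositive. By Lemma 1, this function does not take both signs on the open box. It is therefore nonpositive almost everywhere.

Choose points $x\to x_t$ at which this holds for all $d\in\mathcal D_t$, and pass to a convergent subsequence of prices. With $z^\circ=y^\circ-x_t$, we obtain a minimizer $\pi$ of $\Lambda(z^\circ,\cdot)$ on $[0,M]$ such that
$$
\ell_d(\pi)\le0\qquad(d\in\mathcal D_t).
\tag{8}
$$

*Step 2: removal of the price caps.* Consider the affine functions in $\mathcal L_1$, the functions $\pi_i-\theta$ with $\theta\in\Theta_i$, and the coordinates. Let $F$ be the set of prices satisfying all the weak sign inequalities that these functions satisfy at $\pi$. It is a polyhedron in $\mathbb R^k_+$ containing $\pi$. On $F$, the inequalities (8) hold and $\Lambda(z^\circ,\cdot)$ is affine. We claim that
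$$
\inf_F\Lambda(z^\circ,\cdot)=W(z^\circ).
\tag{9}
$$
This is clear if the left side is $-\infty$. Otherwise it is attained at a vertex of $F$. That vertex lies strictly below the caps, and its value is at most $\Lambda(z^\circ,\pi)$. It is thus a minimizer on $[0,M]$ at which no cap is active. By convexity it is a minimizer on $\mathbb R^k_+$, which proves (9).

*Step 3: comparison with the benchmark.* The vector $v^*_t-v_t$ is a nonnegative combination of members of $\mathcal D_t$. For every $\tilde\pi\in F$, (8) therefore gives
$$
\tilde\pi\cdot S(v_t-v_t^*)\ge c\cdot(v_t-v_t^*).
$$
Also $z^\circ\ge z_{t-1}+S(v_t-v_t^*)$ and $\tilde\pi\ge0$. Hence
$$
\Lambda(z^\circ,\tilde\pi)\ge\Lambda(z_{t-1},\tilde\pi)+c\cdot(v_t-v_t^*)\ge W(z_{t-1})+c\cdot(v_t-v_t^*).
$$
By (9), this is (7) with $z^\circ$ in place of $z_t$.

Finally, if store $i$ overflows, its offset from $x_{t,i}$ is at least $C_i-E_i$ both before and after spilling. By (W2), $W(z_t)=W(z^\circ)$. ∎

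*Proof of Theorem 1.* By (W3), $W(z_0)=\Psi(0)$ is finite. By Lemma 2 every $W(z_t)$ is finite, so (W1) gives $y_t\ge x_t$. Summing (7) and using (W3),
$$
\sum_{t=1}^Tc\cdot(v_t-v_t^*)\le W(z_T)-\Psi(0)\le0.\qquad∎
$$

## Appendix B. Proof of Theorem 2

### B.1. Sufficiency

Apply Section 4.2 with the battery as the only store, with no shedding segment, and with minus the hydrogen increment as the cost. The positive thresholds are the numbers (5). Thus
$$
W(z)=\inf_{\lambda\ge0}\Big\{\lambda z+E^B\sum_{j=1}^N(\rho_j-\lambda)^+\Big\},
$$
and $0\le W(z)\le R$ for $z\ge0$.

Take $M=\rho_{N+1}$. The slope of $W^M$ is $M$ for $z<0$, is $\rho_{N+1-j}$ on $((j-1)E^B,jE^B)$ for $1\le j\le N$, and is zero beyond $NE^B$. Hence $V'=\lambda(\cdot)$, and Algorithm 2 is Algorithm 1 for this model.

Fix a benchmark schedule without shedding. Lemma 2 and (W1) give $y_t^B\ge x_t^B$. We show by induction that
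$$
y_t^H-x_t^H+W(y_t^B-x_t^B)\ge R.
\tag{10}
$$
Equality holds initially. If the tank does not overflow, (7) shows that the left side does not decrease. If it overflows, then $y^H_t-x^H_t\ge R$ and $W\ge0$.

Since $W\le R$, (10) implies $y^H_t\ge x^H_t\ge0$. ∎

### B.2. A price walk

All three lower bounds use the following lemma. It rests on the fact behind Doob's upcrossing inequality: foresight profits from every upcrossing of a martingale, while a causal policy gains nothing on average.

Fix prices $0\le\rho_0<\dots<\rho_m$, and define $\kappa$ by $2\kappa\sum_{j=1}^m(\rho_j-\rho_{j-1})^{-1}=1$. Let $(\lambda_l)$ be the stationary Markov chain with
$$
\Pr(\lambda_l=\rho_{j-1},\ \lambda_{l+1}=\rho_j)=\Pr(\lambda_l=\rho_j,\ \lambda_{l+1}=\rho_{j-1})=\frac{\kappa}{\rho_j-\rho_{j-1}}.
$$

Consider one store, with benchmark level $x\in[0,E]$ and policy level $y\in[0,C]$. Associate with each price a fixed finite input string, called a *phase*. Present the phases of $\lambda_1,\dots,\lambda_q$ in order. Write $\Delta$ for the change in a quantity.

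**Lemma 3.** *Suppose that the benchmark ends phase $l$ at level $\overline x$ if $\lambda_{l+1}>\lambda_l$, and at level $\underline x$ otherwise. Suppose also that a quantity $G$ satisfies*
$$
\Delta G+\lambda_l\,\Delta(y-x)\le e
\tag{11}
$$
*over each phase $l$. Then, for any prediction-free policy, the expected change of $G$ over the $q$ phases is at most*
$$
q\big\{\kappa[C-m(\overline x-\underline x)]+e\big\}+2\rho_m(C+E).
$$

*Proof.* Let $Y_l$ and $X_l$ be the levels after phase $l$. Summation by parts bounds the total change of $G$ by
$$
qe+\sum_{l=1}^q(Y_l-X_l)(\lambda_{l+1}-\lambda_l)+2\rho_m(C+E).
$$
Given $\lambda_l$, the level $Y_l$ is independent of $\lambda_{l+1}$. The quantity $\mathbb E[(\lambda_{l+1}-\lambda_l)\mathbf 1\{\lambda_l=\rho_j\}]$ equals $\kappa$ for $j=0$, equals $-\kappa$ for $j=m$, and vanishes otherwise. Hence $\mathbb E[Y_l(\lambda_{l+1}-\lambda_l)]\le\kappa C$.

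Each of the $m$ pairs of adjacent prices contributes $\kappa(\overline x-\underline x)$ to $\mathbb E[X_l(\lambda_{l+1}-\lambda_l)]$. ∎

### B.3. Necessity

Use the prices $\rho_0,\dots,\rho_{N+1}$, with $M=\rho_{N+1}$ also larger than every slope of $g^H$. Thus $m=N+1$. Put
$$
G=y^H-x^H-(M/\eta^d)\times(\text{total load shed by the policy}).
$$

**Efficient periods.** Let $0\le\mu\le M/\eta^d$. Call a benchmark dispatch *efficient at $(\lambda,\mu)$* if:

- $p^B$ maximizes $\lambda g^B(p)-\mu p$;
- $p^H$ maximizes $g^H(p)-\mu p$;
- $p^B+p^H\le r$, with equality if $\mu>0$;
- no stored energy is spilled.

The powers of any policy sum to at most $r$ plus the load it sheds. Adding the two maximality inequalities therefore gives
$$
\Delta G+\lambda\,\Delta(y^B-x^B)\le0
$$
in every efficient period.

Choose $a>0$ so small that $(N+1)(E^B-4a)>C^B$ and the moves below respect the segment widths. Put $\underline x=2a$ and $\overline x=E^B-2a$.

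**Interior phases.** Suppose that $\lambda=s_j/\eta^c$. At $\mu=s_j$, every battery charging power and every hydrogen power on segment $j$ is a maximizer. So there is one input $r$ for which the benchmark can efficiently add any amount in $[0,2a]$ to its battery. Follow this by a fixed input for which removing $a$ from the battery is efficient at $\mu=\lambda/\eta^d$.

If $\lambda=s_j\eta^d$, reverse the directions. First remove any amount in $[0,2a]$ at $\mu=s_j$, and then add $a$ at $\mu=\lambda\eta^c$.

In both cases two fixed inputs allow any net move in $[-a,a]$, and the level stays within $2a$ of its starting value. The phase repeats these two inputs $\lceil E^B/a\rceil$ times. The benchmark can thus move between any two levels in $[\underline x,\overline x]$, and the inputs do not reveal its choice.

**Extreme phases.** At $\lambda=0$, take $\mu=0$ and $r=P^B+P^c$ for a fixed number of periods, enough to charge the battery to $\overline x$ from any lower level.

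At $\lambda=M$, take $\mu=M/\eta^d$ and fixed inputs under which the battery is efficiently discharged from $\overline x$ to $\underline x$. The walk enters $M$ from below and leaves it downward, so these are the required levels.

**Cycles.** A cycle has three parts:

1. one phase at price zero, which brings the battery to $\overline x$;
2. $q$ phases driven by an independent copy of the walk;
3. a reset, in which the battery is idle and hydrogen runs at a constant power that returns $x^H$ to $E^H/2$.

The reset is efficient with $\lambda=\mu$ equal to a supergradient of $g^H$ at that power, because $g^B(p)\le p$. Parts 1 and 3 each increase $G$ by at most $M(C^B+E^B)$. By Lemma 3 with $e=0$, one cycle satisfies
$$
\mathbb E\,\Delta G\le q\kappa\big[C^B-(N+1)(E^B-4a)\big]+4M(C^B+E^B).
$$
Fix $q$ so that this is at most $-1$.

The length of a cycle, and the excursion of $x^H$ within it, are bounded independently of $E^H$. For large $E^H$, every resulting sequence is therefore serviceable.

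After $Q$ cycles, $x^H$ is back at its initial value and $y^H\ge0$. So the expected load loss is at least $\eta^d(Q-y_0^H)/M$. Take $Q$ proportional to $T$, and pad the sequence with $r_t=0$. Some realization of the inputs attains at least the expected loss. ∎

## Appendix C. Proof of Theorem 3

Here $o(\cdot)$ refers to $\Gamma\to\infty$. Constants may depend on the slopes, prices, $\alpha$ and $\varepsilon$, but not on the capacities.

By induction in (2), every member of $\mathcal L_j$ is a difference of two terms, each a nonnegative constant or a nonnegative multiple of one price. Every member of $\Theta_j$ is therefore a positive constant or a positive multiple of one later price.

For an affine function $\ell$, *trading $u$ units of $\ell$* means changing the SoC and the cost so that $\pi\cdot\Delta x-\Delta\text{cost}=u\,\ell(\pi)$ identically in $\pi$.

**Lemma 4.** *Let $j\le i$, let $\ell\in\mathcal L_j$ vanish at fixed positive prices $\pi_j,\dots,\pi_k$, and fix $U>0$. For large $\Gamma$ there is an input string with two properties.*

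1. *For any $|u|\le UE_j$, the benchmark can trade $u$ units of $\ell$. Stores $1,\dots,j-1$ start and end half full and remain feasible. The other stores stay within $O(E_{j-1})$ of the line segment joining their initial and final levels, where $E_0=0$.*
2. *Every feasible policy increases $\sum_{l\ge j}\pi_ly_l-\text{cost}$ by at most $o(E_j)$.*

*Proof.* For $j=1$, $\ell$ is a difference of two bids. Use one period with $r=0$, give the two segments the range $[-UE_1,UE_1]$, and fix all others at zero. The two bids are equal, so no policy gains value.

Now let $\ell\in\mathcal L_{j+1}$ be nonzero, the zero function being trivial. By (2) there are two cases.

*Case 1: $\ell\in\mathcal L_j$.* Choose any fixed positive $\pi_j$. Repeat the string for $\ell$ from level $j$, trading at most $E_j$ units each time.

*Case 2: $\ell=\theta-\theta'$.* Since $\ell$ vanishes at positive prices, both $\theta$ and $\theta'$ belong to $\Theta_j$. Set $\pi_j=\theta(\pi)=\theta'(\pi)>0$. The functions $\pi_j-\theta'$ and $\pi_j-\theta$ vanish at these prices and are multiples of members of $\mathcal L_j$.

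Alternate their strings. The benchmark trades $u'$ units of the first and $-u'$ units of the second, with $|u'|\le E_j/4$. Each pair restores store $j$ and trades $u'$ units of $\ell$.

In both cases $O(E_{j+1}/E_j)$ repetitions suffice, and property 1 follows. For property 2, sum the bounds from level $j$ and remove the term of store $j$. The gain is at most
$$
O(E_{j+1}/E_j)\cdot o(E_j)+\pi_jC_j=o(E_{j+1}).\qquad∎
$$

*Proof of Theorem 3.* Fix positive $\pi_{i+1},\dots,\pi_k$ at which the $N_i$ thresholds in $\Theta_i$ have distinct values. Apply Lemma 3 to store $i$ with these values, the price zero, and one larger price. Thus $m=N_i+1$.

Put $\underline x=aE_i$ and $\overline x=(1-a)E_i$, where $a=\varepsilon/(4m)$, and let
$$
G=\sum_{l>i}\pi_l(y_l-x_l)-(\text{policy cost}-\text{benchmark cost}).
$$

At the interior price $\theta(\pi)$, use the string of Lemma 4 for $\pi_i-\theta$. The benchmark moves to the required level without changing its total value, so (11) holds with $e=o(E_i)$.

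At the lowest and highest prices, fix all segment variables so as to force, respectively, a delivery or a withdrawal of $\overline x-\underline x$. A forced move has the same cost for both operators and cannot increase any coordinate of $y-x$. So (11) holds there too.

Before the walk, force store $i$ to $\underline x$ if $\lambda_1=0$, and to $\overline x$ otherwise. After the walk, force all benchmark stores back to half full. These moves do not increase $G$. By Lemma 3, one such cycle satisfies
$$
\mathbb E\,\Delta G\le q\big(-\kappa\varepsilon/2+o(1)\big)E_i+O(E_i).
$$
Fix $q$ large and then $\Gamma$ large, so that this is at most $-E_i$. The later benchmark stores move by $O(qE_i)$ within a cycle, so they remain feasible for large $\Gamma$.

Repeat independent cycles. The sum $\sum_{l>i}\pi_l(y_l-x_l)$ is bounded below, so the expected cost difference grows linearly. ∎

## Appendix D. Proof of Theorem 4

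**(a)** Divide the domain of $g^H$ into $n$ equal intervals. Add a breakpoint at zero, and one wherever the slope passes one of the $n-1$ interior points of an equal subdivision of $[s_{\min},s_{\max}]$. This gives at most $2n$ pieces.

On each piece, the gap between a concave function and its chord is at most one quarter of the width times the slope variation. The interpolant $\tilde g$ therefore satisfies
$$
g^H-\frac{(P^c+P^d)(s_{\max}-s_{\min})}{4n^2}\le\tilde g\le g^H,
$$
and the error term equals $\delta$.

Run Algorithm 2 for $\tilde g$, which has $N\le4n$ and $R=O(\alpha E^B)$. Apply (7) to the benchmark powers, evaluated with $\tilde g$. The benchmark's true hydrogen increment is larger by at most $\delta$, which the free hydrogen covers. The invariant (10) is preserved, and feasibility follows as in Appendix B.1.

**(b)** Constants here do not depend on $\alpha$. Choose a nondegenerate compact interval $I$ in the interior of the interval in the hypothesis. Let $L$ be the Lipschitz constant of $(g^H)'$. Put $m=\lceil4\alpha\rceil$, and take equally spaced prices $\rho_0,\dots,\rho_m$ spanning $\{(g^H)'(p)/\eta^c:p\in I\}$. Their spacing is $h=\Theta(1/\alpha)$, and $\kappa=h/(2m)$.

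Use the quantity $G$ of Appendix B.3, less the free hydrogen received. At every price $\lambda$, use the charging form of the interior phase, with $a=a_0h\le E^B/8$.

Its first input is now $r=p_\lambda+a/\eta^c$, where $(g^H)'(p_\lambda)=\lambda\eta^c$. When the benchmark adds an amount in $[0,2a]$ to its battery, its hydrogen power differs from $p_\lambda$ by at most $a/\eta^c$. It therefore misses the maximum of $g^H(p)-\lambda\eta^cp$ by at most $La^2/(2(\eta^c)^2)$. The second input of each pair is exactly efficient.

A phase contains at most $2E^B/a$ pairs. For a small enough constant $a_0$, (11) holds with
$$
e\le LaE^B/(\eta^c)^2\le hE^B/16 .
$$
Since $\overline x-\underline x\ge E^B/2$ and $m\ge4\alpha$,
$$
\kappa\big[\alpha E^B-m(\overline x-\underline x)\big]+e\le-hE^B/16 .
$$

Form a cycle from $q$ phases and the hydrogen reset of Appendix B.3. For large $q$, Lemma 3 gives $\mathbb E\,\Delta G\le-qhE^B/32$. The phases and the reset together last $O(q/h)$ periods, and the inputs are serviceable for large $E^H$.

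Thus $G$ falls in expectation by $\Omega(h^2)=\Omega(\alpha^{-2})$ per period. If $b$ is small, the free hydrogen offsets at most half of this decline. As $y^H\ge0$, the expected load loss grows linearly in $T$. ∎
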